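\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Undecidability of Stability for a Cognitive Shared Channel with One Rechargeable Primary and Many Secondary Source Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a channel shared by one primary source, which runs on harvested energy, and many secondary sources with unlimited energy. Traffic is single-hop, all arrivals are independent Bernoulli processes, and the multipacket reception probabilities are arbitrary except that interference never helps. With one secondary the stability region has a closed form. We prove that, for a certain fixed number of secondaries using the access probability $p=1$, no algorithm can decide stability, or approximate the largest stable load within any constant factor. Membership in the region optimized over $p$ is undecidable as well, when a secondary is allowed to have arrival rate one. These results hold for an infinite battery, and for a finite battery whose capacity is part of the input. Their cause is that one battery lets a channel with monotone interference imitate non-monotone coupling between queues. The same effect is visible with three pairs and $p=1$, where enlarging the battery can reduce the stable throughput of a secondary from nearly one to nearly zero.
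\end{abstract}

\begin{IEEEkeywords}
cognitive network, energy harvesting, interacting queues, multipacket reception, undecidability
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{ognitive} access lets low-priority users share a channel with a high-priority user, whose activity they observe. Pappas, Jeon, Ephremides and Traganitis \cite{pappas} studied the case in which the primary depends on a randomly recharged battery and the secondary is plugged to a power supply. For two source-destination pairs on a general multipacket reception channel, they described the stable throughput region by a few explicit inequalities. They closed by pointing to the extension to many pairs as desirable and seriously difficult.

In this paper we show that no general extension of this kind exists. We keep the single rechargeable primary, the protocol, the Bernoulli arrivals and the assumption that interference can only lower a success probability. We only add plugged secondaries. For a fixed, large number of them, stability becomes undecidable. The difficulty is not confined to the boundary of the region. At access probability $p=1$, one cannot tell a system that is stable on a long segment of loads from one whose backlog can grow linearly at every load on that segment.

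We briefly review the earlier work. Without energy constraints, random access with monotone interference is a monotone system: adding packets never helps anyone. The dominant systems of Rao and Ephremides \cite{rao} and Szpankowski \cite{szpankowski} rest on this fact. For continuous-time queues with monotone coupling, Borst, Jonckheere and Leskel\"a \cite{borst} used it to characterize the stability region of any number of queues, up to its boundary, through the stationary laws of smaller systems. With batteries, Jeon and Ephremides \cite{jeon} found the region for two nodes, and observed that dummy packets no longer give pathwise dominance. Larger populations have been treated in other models, such as a cognitive network with many secondaries \cite{fanous} and an infinite population with adaptive harvesting \cite{foss}.

Undecidability of queueing stability was first proved by Gamarnik \cite{gamarnik}, for constrained random walks and generalized priority policies. Gamarnik and Katz proved it for priority networks \cite{gk1} and for the Skorokhod problem \cite{gk2}. These constructions are deterministic, start from a prescribed state, and grow with the machine being simulated. Baeumer and Kresin \cite{baeumer} recently treated Hawkes processes with interactions of both signs. In the present model there is no scheduler and no routing, and all interference has the same sign.

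The missing sign is supplied by the battery. Suppose that the primary and one secondary, its \emph{partner}, destroy each other's packets. When the primary enjoys a good channel, it empties its queue and stores energy. Sooner or later it collides with the partner, and the two keep colliding until the stored energy is gone. Thus the better the primary's channel, the more the partner transmits. If the partner also disturbs the other secondaries, a busy secondary can help its neighbors by hurting the primary. We prove that this feedback can be made arbitrarily accurate, and we then use it to make the queues compute.

Several tools are borrowed. Stacks are encoded by real numbers as in \cite{moore,siegelmann}. The route from halting to global stability through machines that stop from every configuration is that of Blondel, Bournez, Koiran and Tsitsiklis \cite{blondel}, and Lemma~\ref{lem:map} is a multi-stack version of Hooper's recursion \cite{hooper}. Queues that fill and drain in turn with growing amplitude appear in \cite{rybko}. Hiding arbitrary dynamics behind a large common monotone term is in the spirit of Smale \cite{smale}.

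Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the protocol and the main theorem. Section~\ref{sec:analysis} proves the theorem for an infinite battery. Section~\ref{sec:finite} treats finite batteries and shows that a larger battery can be harmful. Section~\ref{sec:fading} shows that our channels arise from a signal-to-interference-plus-noise ratio (SINR) threshold. Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

Time is slotted and there are $N$ source-destination pairs. Source $1$ is the primary and has a battery of capacity $c\in\{1,2,\dots,\infty\}$. Sources $2,\dots,N$ are plugged secondaries. Let $Q_i^t$ be the number of packets at source $i$, and $B^t$ the number of stored energy units, at the start of slot $t$. Let $X_i^t$ and $D_i^t$ indicate a transmission and a successful transmission by source $i$. Then
\begin{equation*}
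Q_i^{t+1}=Q_i^t-D_i^t+A_i^t,\qquad B^{t+1}=\min\{c,\;B^t-X_1^t+H^t\},
\end{equation*}
where the $A_i^t$ and $H^t$ are independent Bernoulli variables with means $\lambda_i$ and $\delta$. The primary is \emph{active} when $Q_1>0$ and $B>0$. A secondary is active when its queue is nonempty.

If $I$ is the set of transmitting sources, source $i\in I$ succeeds with probability $q_{i/I}$. Given $I$, the outcomes are independent of the past and of the arrivals. Their joint law is fixed but plays no role. The channel is always assumed to be \emph{monotone}:
\begin{equation*}
q_{i/I}\ge q_{i/I'}\qquad\text{whenever } i\in I\subseteq I'.
\end{equation*}
For $N=2$ this is the assumption made in \cite{pappas}. The system starts empty, and it is \emph{stable} if
\begin{equation*}
\lim_{x\to\infty}\liminf_{t\to\infty}\Pr[Q_i^t<x]=1\qquad\text{for all } i.
\end{equation*}
We write $a^+=\max(a,0)$, coordinatewise for vectors, and $\|\cdot\|$ for the $\ell_1$ norm.

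\section{Main Results}\label{sec:main}

\subsection{The access protocol}

Every secondary follows the rule of \cite{pappas}. The primary transmits whenever it is active. An active secondary transmits with probability $1$ if the primary is not active, and with probability $p$, independently of everything else, if it is. Let $\mathcal R(p)$ be the set of stable rate vectors $\boldsymbol\lambda$, and let $\mathcal R=\bigcup_p\mathcal R(p)$. At $p=1$ every source transmits whenever it can, so the results below do not rely on sensing.

\subsection{Nonexistence of stability criteria}

Fix a two-counter machine $\mathcal M$ for which it is undecidable whether, given an integer $\nu\ge2$, it halts from the counter values $(\nu,0)$. Such a machine exists \cite{minsky}.

\begin{theorem}\label{thm:main}
There are an integer $N_0$ and an algorithm with the following property. Given $\nu\ge 2$ and a rational $\rho_0\in(0,1)$, the algorithm outputs a monotone channel for $N_0$ pairs, a harvesting rate $\delta\in(0,1)$ and a vector $\boldsymbol\lambda\in(0,1)^{N_0}$, all rational, together with an integer $c_0$. For $p=1$, every capacity $c_0\le c\le\infty$ and every $\rho\in[\rho_0,1]$, the system with arrival rates $\rho\boldsymbol\lambda$ behaves as follows.
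\begin{itemize}
\item If $\mathcal M$ halts on $\nu$, it is stable.
\item Otherwise $\liminf_{t}t^{-1}\sum_iQ_i^t>0$ with positive probability, and it is unstable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:analysis} for $c=\infty$ and Section~\ref{sec:finite} for finite $c$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Consider systems of $N_0+1$ pairs with a monotone channel and rational data, where either $c=\infty$ or a finite $c$ is part of the input.
\begin{enumerate}[(a)]
\item No algorithm decides whether $\boldsymbol\lambda\in\mathcal R(1)$.
\item No algorithm approximates $\rho^*=\sup\{\rho:\rho\boldsymbol\lambda\in\mathcal R(1)\}$ within a constant factor.
\item If arrival rates equal to one are allowed, no algorithm decides whether $\boldsymbol\lambda\in\mathcal R$.
\end{enumerate}
In particular, for $c=\infty$, neither $\mathcal R(1)$ nor $\mathcal R$ is given by a finite Boolean combination of polynomial inequalities in $(\boldsymbol\lambda,\delta,q)$ with rational coefficients.
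\end{corollary}
\begin{IEEEproof}
Add to the system of Theorem~\ref{thm:main} a secondary that neither causes nor suffers interference. For (a) and (b), give it success probability $1/2$ and arrival rate $\rho/2$. It is stable exactly when $\rho<1$. Taking $\rho=\rho_0=1/2$ gives (a). Moreover $\rho^*=1$ if $\mathcal M$ halts and $\rho^*\le\rho_0$ otherwise. Since $\rho_0$ is arbitrary, (b) follows.

For (c), give the new secondary success probability $1$ and arrival rate $1$. If $p=1$, its queue never exceeds one. If $p<1$, its queue never decreases, and grows with probability $1-p$ in each of the infinitely many slots in which the primary is active. So membership in $\mathcal R$ is the same as membership in $\mathcal R(1)$. The last statement holds because such a formula could be evaluated at rational points.
\end{IEEEproof}

The number $N_0$ is large and we do not try to minimize it. The channels are constructed for the purpose, and we make no claim about particular families such as the collision channel.

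\section{Analysis using Battery Feedback}\label{sec:analysis}

Throughout this section $p=1$ and, except in Lemma~\ref{lem:drift}, $c=\infty$. We first show that the battery lets the secondaries follow a nearly arbitrary table of service rates. We then give a table under which the queues iterate maps of the form $y\mapsto(Ay-\xi)^+$, and choose the matrices so that the iteration follows $\mathcal M$.

\subsection{The battery as a regulator}

Source $2$ is the partner. The sources in $\mathcal C=\{3,\dots,N\}$ are called \emph{nodes}. Their \emph{pattern} is $x\in\{0,1\}^{\mathcal C}$, where $x_i=\ind\{Q_i>0\}$. A \emph{service table} is a family of rational numbers $h_i(x)\ge0$, $i\in\mathcal C$, such that
\begin{equation}\label{eq:admissible}
h_i(x)>0\ \text{ and }\ x'\le x\quad\Longrightarrow\quad h_i(x')>0.
\end{equation}
The positive entries need not be monotone in $x$. Let $K$ be an integer that is at least $2^{|\mathcal C|}$ times the ratio of the largest to the smallest positive entry. Put $\kappa=K^{-|\mathcal C|}$ and $\Psi=K^{-\|x\|}(1-X_2)$. Define the success probabilities by
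\begin{equation}\label{eq:channel}
q_1=\Psi,\qquad q_2=1-X_1,\qquad q_i=\varepsilon\Psi h_i(x)\quad(i\in\mathcal C).
\end{equation}
This channel is monotone, by \eqref{eq:admissible} and the choice of $K$. At load $\rho\in[\rho_0,1]$ the rates are
\begin{equation*}
\delta=1-\sigma,\qquad\lambda_1=\rho\kappa/8,\qquad\lambda_2=\rho\sigma/4,\qquad\lambda_i=\alpha:=\varepsilon\lambda_1\quad(i\in\mathcal C).
\end{equation*}
The small rationals $\sigma$ and $\varepsilon$ are chosen below, always with $\varepsilon\sum_ih_i\le1/2$. Put $\pi=\rho_0^2\kappa\sigma/32$, a lower bound on $\lambda_1\lambda_2$. By \emph{drift} we mean the conditional mean increment in one slot.

\begin{lemma}\label{lem:drift}
Let $\sigma\le1/8$, $\lambda_1\le\kappa/8$, $\lambda_2\le\sigma/4$ and $\lambda_1\lambda_2\ge\pi>0$. There is a function $V\ge Q_1$ of $(Q_1,Q_2,B)$, depending only on $\kappa,\sigma,\pi$, that has bounded increments and, for every $c$, has drift at most $-\kappa/16$ outside a fixed finite set. Moreover $V+1$ is within constant factors of $Q_1+Q_2+B+1$.
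\end{lemma}
\begin{IEEEproof}
Put $Y=Q_2+B$ and
\begin{equation*}
V_0=Q_1+\frac{\kappa}{2\sigma}(Y-1)^++\kappa\ind\{B=0\}.
\end{equation*}
Suppose that $Q_1+Q_2>0$. If $Y>0$, either the primary spends an energy unit or the partner delivers a packet. Hence the next value of $Y$ is at most $(Y-1)^++A_2+H$. The drift of $(Y-1)^+$ is therefore at most $-3\sigma/4$ if $Y\ge2$, and at most $\sigma/4$ if $Y\le1$. The battery is empty in the next slot with probability at most $\sigma$.

If $Y\ge2$, the drift of $V_0$ is thus at most $\kappa(\frac18-\frac38+\sigma)\le-\kappa/8$. If $Y\le1$, then either $B=0$, or the primary transmits without the partner and succeeds with probability at least $\kappa$. In both cases the drift is at most $\kappa(\frac18+\frac18+\sigma-1)\le-\kappa/8$. When $Q_1=Q_2=0$, it is at most $2+1/\sigma$.

Now let $L=(3+1/\sigma)/\pi$, $B_0=\lceil16L/\kappa\rceil$ and
\begin{equation*}
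V=V_0+L\,\ind\{Q_1Q_2=0\}\min(B,B_0)/B_0.
\end{equation*}
If $Q_1,Q_2,B$ are all positive, both sources fail and the new term stays zero. If $B=0$, its drift is at most $L/B_0\le\kappa/16$. If $Q_1Q_2=0$, both sources receive a packet with probability at least $\pi$, so its drift is at most $\kappa/16-\pi L\min(B,B_0)/B_0$. Hence $V$ has drift at most $-\kappa/16$ outside $\{Q_1=Q_2=0,\ B<B_0\}$.
\end{IEEEproof}

Below we replace finitely many sums of bounded adapted terms by the sums of their conditional means. The differences are martingales. Let $\mathcal G_n$ be the event that all of them are at most $(n+t)^{2/3}$ in absolute value at every slot $t$. By Azuma's inequality and a union bound, $\Pr[\mathcal G_n]\to1$ as $n\to\infty$, uniformly in the initial state.

We work on $\mathcal G_n$. For an interval ending at slot $t$ we write $\Delta=(n+t)^{2/3}$. Constants in $O(\cdot)$ may depend on the system, but not on $n$, the interval or the initial state. Applying Lemma~\ref{lem:drift} from the last visit to the finite set gives
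\begin{equation*}
V^t\le(V^0-\kappa t/16)^++O(\Delta).
\end{equation*}
So $V=O(\Delta)$ from slot $t_*=16V^0/\kappa$ on.

\begin{lemma}\label{lem:average}
Given a rational $\eta\in(0,1)$, one can compute $\sigma$ and $\varepsilon\le\eta$ such that, for all $\rho\in[\rho_0,1]$, all $f:\{0,1\}^{\mathcal C}\to[0,1]$ and all $t\ge s\ge t_*$,
\begin{equation*}
\Big|\sum_{s\le u<t}f(x^u)(\Psi^u-\lambda_1)\Big|\le\eta\lambda_1(t-s)+O(\Delta).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By convexity we may assume that $f$ takes values in $\{0,1\}$. Take $\sigma=\eta\rho_0\kappa/48$, so that $2\sigma\le\eta\lambda_1/3$. Energy conservation gives $\sum(1-X_1^u)=\sum(1-H^u)+B^t-B^s$. Hence
\begin{equation}\label{eq:silent}
\sum_{s\le u<t}(1-X_1^u)\le2\sigma(t-s)+O(\Delta).
\end{equation}

Let $J$ be an integer larger than all values of $V$ on the finite set of Lemma~\ref{lem:drift}. Let $\chi(0)=0$ and $\chi'(v)=\min(v/J,1)$. By Taylor's formula, the drift of $\chi(V)$ is at most $-\frac{\kappa}{16}\ind\{V\ge J\}+C/J$. In this proof $C$ denotes computable constants that do not depend on $J$, $\varepsilon$, $\rho$ or $c$. Summing, we find that $Q_1\ge J$ in at most $C(t-s)/J+O(\Delta)$ of the slots.

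Put $\bar Q=\min(Q_1,J)$. When $Q_1<J$ its drift is $\lambda_1-X_1\Psi$. So in every slot
\begin{equation*}
|\Psi-\lambda_1+\text{drift of }\bar Q|\le(1-X_1)+2\cdot\ind\{Q_1\ge J\}.
\end{equation*}
The sum $\sum f(x^u)(\bar Q^{u+1}-\bar Q^u)$ telescopes between changes of the pattern. Its absolute value is thus at most $J$ times one plus the number of changes. A change has probability at most $C\varepsilon$ in each slot. Altogether, the sum in the lemma is at most $(2\sigma+C/J+CJ\varepsilon)(t-s)+O(\Delta)$ in absolute value. Choose $J$ large and then $\varepsilon$ small.
\end{IEEEproof}

The lemma says that the partner's activity cancels, on average, the factor $K^{-\|x\|}$ that made the channel monotone.

From now on we measure time in units of $1/\alpha$ slots and write $Q_i(t)$ for queue lengths on this scale. For an interval $I=[s,t]$ after slot $t_*$ and a function $f$ of the pattern, let $\av f=\varepsilon\sum\Psi^uf(x^u)$, summed over the slots of $I$. We call $\av{h_i}$ the service \emph{offered} to node $i$, and $\av{(1-x_i)h_i}$ its \emph{unused} service. By \eqref{eq:channel} and Lemma~\ref{lem:average},
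\begin{gather}
Q_i(t)-Q_i(s)=|I|-\av{x_ih_i}+O(\Delta),\label{eq:T1}\\
\big|\av1-|I|\big|\le\eta|I|+O(\Delta),\label{eq:T2}\\
\av{1-x_i}=0\quad\text{if $Q_i>0$ throughout $I$.}\label{eq:T3}
\end{gather}
Two consequences follow by applying \eqref{eq:T1} from the last time at which $Q_i=0$. If $h_i\ge h_j$ in every pattern, then
\begin{equation}\label{eq:order}
Q_i(t)-Q_j(t)\le(Q_i(s)-Q_j(s))^++O(\Delta).
\end{equation}
If node $i$ is offered at least $(1+a)|I'|-O(\Delta)$ on every $I'\subseteq I$, where $a\ge0$, then
\begin{equation}\label{eq:drain}
Q_i(t)\le(Q_i(s)-a|I|)^++O(\Delta).
\end{equation}

\subsection{Switches}

A queue that is served only slightly faster than it fills is rarely empty, so it makes a poor signal. We use triples of queues instead. Fix $r\in(0,1)$ and $F\ge8$, and take $\eta=1/(10F^2)$.

A \emph{switch} is a set of three nodes with the same function $h$. It is \emph{closed} when all three are nonempty and \emph{open} otherwise. It is \emph{enabled} in a pattern if it is closed and $h\ge1+r$, or open and $h\ge F$. With indices running over the switch, put
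\begin{equation*}
U=\min_iQ_i+\frac2F\sum_{i<j}\min(Q_i,Q_j)+\frac4{F^2}\sum_iQ_i\;\le\;2\max_iQ_i.
\end{equation*}

\begin{lemma}\label{lem:switch}
On every interval $I=[s,t]$,
\begin{equation}\label{eq:T4}
r\av{\ind\{\text{closed}\}}\le U(s)-U(t)+3\av{\ind\{\text{not enabled}\}}+13|I|/F^2+O(\Delta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider the minimum of the queues over a subset of the switch. Its drift is at most $\alpha-\varepsilon\Psi h$ if none of them is empty, at most $\alpha$ if one is, and at most $\alpha^2$ if two or more are. So the drift of $U$ is at most $\alpha a(x)-\varepsilon\Psi b(x)+2\alpha^2$, where $0\le a\le2$ and $b\ge0$. With three, two, one and no nonempty nodes, $a-b$ equals
\begin{equation*}
(1-h)\Big(1+\frac6F+\frac{12}{F^2}\Big),\qquad1+\frac{2(3-h)}F+\frac{4(3-2h)}{F^2},\qquad\frac4F+\frac{4(3-h)}{F^2},\qquad\frac{12}{F^2},
\end{equation*}
respectively. In all cases $a-b\le-r\ind\{\text{closed}\}+3\cdot\ind\{\text{not enabled}\}+12/F^2$. Lemma~\ref{lem:average} gives $\alpha\sum a(x^u)\le\av a+2\eta|I|+O(\Delta)$. Sum the drifts and use \eqref{eq:T2} and $\alpha\le\eta$.
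\end{IEEEproof}

\subsection{Three banks of queues}\label{sec:banks}

Let $A_\phi$, $\phi\in\mathbb Z/3$, be rational matrices. The rows of $A_\phi$ are indexed by a set $\mathcal D_\phi$ and its columns by $\mathcal D_{\phi-1}$. Let the integer $W\ge1$ bound the absolute values of the entries, and put $r=1/(16W\max_\phi|\mathcal D_\phi|)$. We take $F$ to be a sufficiently large integer. Every lower bound imposed on $F$ will be computable from the matrices.

\emph{Bank} $\phi$ consists of one \emph{data} node for each element of $\mathcal D_\phi$ and two switches, the \emph{marker} and the \emph{gate}. Let $M_\phi(x)$ and $G_\phi(x)$ indicate that the marker and the gate are open, and let $\mu_\phi$ and $\gamma_\phi$ be their shortest queue lengths. For $v$ in bank $\phi$ and $u\in\mathcal D_{\phi-1}$, let $w_{vu}$ be $W+A_\phi(v,u)$ if $v$ is a data node, $2W$ if it is in the marker, and $W$ if it is in the gate. Then $0\le w_{vu}\le2W$ and $\sum_uw_{vu}\le1/(8r)$. Define
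\begin{gather*}
R_\phi=G_{\phi-1}\big(1+r+4(1-M_\phi)\big),\qquad Z_v=F^{-G_{\phi-1}}R_{\phi-1}\sum_{u\in\mathcal D_{\phi-1}}w_{vu}(1-x_u),\\
h_v=R_\phi+Z_v+\begin{cases}FG_\phi&\text{(data)},\\ FG_\phi+FG_{\phi-1}M_\phi&\text{(marker)},\\ 1/F+(1-G_{\phi+1})\big(2(1-G_{\phi-1})+FG_\phi\big)&\text{(gate)}.\end{cases}
\end{gather*}
This table satisfies \eqref{eq:admissible}: gate entries are always positive, and every positive term of the other entries stays positive when more nodes are empty. Gate $\phi$ is enabled whenever $G_{\phi+1}=0$, and marker $\phi$ is enabled whenever $G_{\phi-1}=1$.

The banks take turns. While one is drained by the service $R_\phi$, the next one fills and the previous one is flushed. Through $Z_v$, the service left unused in the draining bank is written into the filling bank. The marker slows the draining before the first data node empties, so that the filling bank stays nonempty. The gate ends the turn.

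Call a trajectory \emph{ordered} if, at all times and up to $O(\Delta)$, the three queues of each switch are equal and each marker queue is at most every data queue of its bank. By \eqref{eq:order}, a trajectory that satisfies these relations exactly at one time is ordered from then on. A \emph{phase} $\phi$ starts at a time $s$ with $\gamma_{\phi-1}(s)=0<\gamma_\phi(s)$ and ends at the first later time $t$ with $\gamma_\phi(t)=0$. Its length is $T=t-s$, and its \emph{output} is the vector $y$ with $y_u=\av{R_\phi(1-x_u)}$, $u\in\mathcal D_\phi$, taken over $[s,t]$.

\begin{lemma}\label{lem:phase}
On an ordered trajectory every phase $\phi$ is finite, and there is $\zeta\in[0,2T/F]$ such that the following hold up to errors $O(\Delta)$. Here $I$ is any subinterval of the phase.
\begin{enumerate}[(a)]
\item Gate $\phi-1$ stays empty, and the other nodes of bank $\phi-1$ are offered at least $(1+F/2)|I|$.
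\item On $I$, $\gamma_{\phi+1}$ rises by at least $|I|/2$ and $\gamma_\phi$ falls by at most $6|I|$.
\item For $v$ in bank $\phi+1$, $Q_v(t)=Q_v(s)+T-\sum_uw_{vu}y_u-\zeta\ind\{v\text{ is in the gate}\}$.
\item $y_u=(\gamma_\phi(s)-\zeta-Q_u(s))^+$ and $y_u\le2rT$.
\item $T\le\mu_\phi(s)/2+(2/r)(\gamma_\phi(s)-\mu_\phi(s))^+$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We omit the terms $O(\Delta)$, and $C$ denotes constants computable from the matrices alone. During the phase $G_\phi=0$, so gate $\phi-1$ is enabled and stays empty by \eqref{eq:drain}. Then \eqref{eq:T4} gives
\begin{equation}\label{eq:open}
\av{1-G_{\phi-1}}\le C|I|/F^2.
\end{equation}
This proves (a). Because of the factor $F^{-G_{\phi-1}}$, it also gives $\av{Z_v}\le C|I|/F$ for $v$ in bank $\phi$.

Let $u\in\mathcal D_\phi$, and let $I'$ run from the first to the last time in $I$ at which $u$ is empty, if there are such times. The trajectory is ordered, so marker $\phi$ is empty at the start of $I'$. By \eqref{eq:T4} and \eqref{eq:open}, $\av{1-M_\phi}\le C|I'|/F^2$ on $I'$. So $u$ is offered at most $(1+2r)|I'|$ there, and by \eqref{eq:T1} it uses $|I'|$. Its unused service on $I$ is therefore at most $2r|I|$. This gives $y_u\le2rT$, and $\av{Z_v}\le|I|/4$ for $v$ in bank $\phi+1$.

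Since $R_{\phi+1}=0$, gate $\phi+1$ is offered at most
\begin{equation*}
|I|/4+\av1/F+(F+2)\av{1-G_{\phi-1}}\le|I|/2.
\end{equation*}
This proves the first part of (b). It also shows that $G_{\phi+1}=0$ after an initial stretch of length $O(\Delta)$. From then on $R_{\phi-1}=0$, so $Z_v=0$ in bank $\phi$, and the data and marker nodes of bank $\phi+1$ are offered only $Z_v$. After a further stretch of length $O(\Delta)$, all of bank $\phi+1$ is therefore nonempty. The gate term in $h_v$ now equals $1/F+2(1-G_{\phi-1})$, both in bank $\phi$ and in bank $\phi+1$. Let $\zeta$ be its total over the phase, which is at most $2T/F$ by \eqref{eq:open}. Then \eqref{eq:T1} gives (c), and $R_\phi\le5+r$ gives the second part of (b).

Put $S(t')=\av{R_\phi}-(t'-s)$, with the bracket taken over $[s,t']$. By \eqref{eq:open}, $S$ rises by at least $r|I|/2$ on each $I$. Gate $\phi$ falls at least as much as $S$ rises, so the phase is finite, and $S(t)=\gamma_\phi(s)-\zeta$. For $u\in\mathcal D_\phi$,
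\begin{equation*}
Q_u(t')=Q_u(s)-S(t')+\av{R_\phi(1-x_u)}.
\end{equation*}
Taking $t'=t$ gives $y_u\ge S(t)-Q_u(s)$. If $y_u>0$, taking for $t'$ the last time at which $u$ is empty gives $y_u\le S(t)-Q_u(s)$. This proves (d).

Until the marker first opens, $S$ rises at rate at least $2$ and $\mu_\phi=\mu_\phi(s)-S$. Afterwards $S$ rises at rate at least $r/2$. Since $S(t)\le\gamma_\phi(s)$, (e) follows.
\end{IEEEproof}

Number consecutive phases by $k$, read modulo $3$ when it indexes a bank, and let $T_k$ and $y^k$ be their lengths and outputs. Suppose that bank $k$ is empty, up to $O(\Delta)$, at the start of phase $k-1$. Combining (b) and (c) for phase $k-1$ with (b), (d) and (e) for phase $k$ gives
\begin{gather}
y^k=(A_ky^{k-1}-\xi_k)^++O(\Delta),\qquad0\le\xi_k\le2(T_{k-1}+T_k)/F,\label{eq:rec}\\
T_{k-1}/12-O(\Delta)\le T_k\le T_{k-1}/2+(2W/r)\|y^{k-1}\|+O(\Delta).\label{eq:len}
\end{gather}
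The scalar $\xi_k=\zeta_{k-1}+\zeta_k$ is subtracted from every coordinate. We do not know its value, so the computation must tolerate it.

\subsection{A map whose orbits all end exactly when the machine halts}

\begin{lemma}\label{lem:map}
From $\nu$ one can compute finitely many disjoint open rational boxes $P_j\subset(0,1)^6$ and rational affine maps $f_j$ with diagonal linear parts. The number of boxes, and the integer $\beta$ below, do not depend on $\nu$. Let $f$ be the partial map equal to $f_j$ on $P_j$.
\begin{enumerate}[(a)]
\item If $\mathcal M$ halts on $\nu$, the number of times that $f$ can be iterated is bounded, uniformly over all starting points.
\item Otherwise $f$ has an infinite orbit $\omega^0,\omega^1,\dots$, each point of which is at distance at least $\beta^{-\nu-1}$ from the faces of its box. For $m>l$, the composition that takes $\omega^l$ to $\omega^m$ has slopes in $(0,\beta^l]$.
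\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We describe a machine with six stacks, each an infinite word over $\{0,\dots,\beta-1\}$. They are two counter stacks, two budget stacks $S_0$ and $S_1$, a call stack, and a stack whose top digit is the control state. The symbols used, among them $\#<\bullet$, are digits in $\{1,\dots,\beta-2\}$. Let $|S|\le\infty$ be the number of consecutive $\bullet$ on top of a stack $S$.

In one step the machine reads the top digits and tests whether the first $\nu$ digits of the first counter stack are lexicographically at least $\bullet^\nu$. It then stops, or performs at most one push, pop or overwrite on each stack. It stops on any reading for which it has no instruction.

Let $\mathcal M_\nu$ be the counter machine that starts from $(0,0)$, increments the first counter until it reaches $\nu$, and then runs $\mathcal M$. Each of its steps changes a counter by at most one. A counter is stored in unary above a $\#$. Thanks to the lexicographic test, the program does not depend on $\nu$. For $i\in\{0,1\}$, procedure $\mathsf P(i)$ is as follows.
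\begin{enumerate}[1.]
\item Push $\#$ on $S_{1-i}$ and on both counter stacks, and start a new copy of $\mathcal M_\nu$.
\item While $|S_i|>0$: pop $S_i$; call $\mathsf P(1-i)$; push $\bullet$ on $S_{1-i}$; run one step of the copy, and stop the whole machine if the copy halts.
\item While $|S_{1-i}|>0$: pop $S_{1-i}$; call $\mathsf P(1-i)$; push $\bullet$ on $S_i$; pop each counter stack that has $\bullet$ on top.
\item Pop $S_{1-i}$ and both counter stacks, and return.
\end{enumerate}
The main program repeats forever: push $\bullet$ on $S_0$ and call $\mathsf P(0)$. A call saves the caller's control state, including that of its copy of $\mathcal M_\nu$, on the call stack. A return checks that the saved state could have issued the call, and stops the machine otherwise.

The \emph{budget} of a call of $\mathsf P(i)$ is $|S_i|$ at the time of the call. A call with finite budget $b$ makes only calls with smaller budgets. By induction, if $\mathcal M_\nu$ does not halt within $b$ steps, such a call restores the stacks and returns, in a time bounded in terms of $b$. So if $\mathcal M$ does not halt on $\nu$, the main program runs forever from stacks filled with $\#$, and no stack ever drops below its initial height.

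Suppose instead that $\mathcal M_\nu$ halts at step $\tau$. A call with budget at least $\tau$, possibly infinite, stops the machine in bounded time, since its first $\tau$ calls have budgets $0,\dots,\tau-1$. Start from an arbitrary configuration. We bound the time until the machine stops or makes such a call.

Until then, new calls return in bounded time and have no effect. So we need only follow the activations recorded in the initial configuration, innermost first. Within any loop, successive budgets either all rise by one or all fall by one. Each of these activations therefore lasts a bounded time, and if the main program is reached it is the last one. Suppose that an activation of $\mathsf P(i)$ is resumed with $|S_{1-i}|=b$. If $b>\tau$, its next call has budget at least $\tau$. Otherwise it can return only after adding one $\bullet$ and moving every $\bullet$ from the top of $S_{1-i}$ to $S_i$, so that $|S_i|\ge b+1$. Its caller is the main program or an activation of $\mathsf P(1-i)$, for which $|S_i|$ plays the role of $b$. Hence at most $\tau+3$ activations are resumed, and the machine stops within a uniformly bounded time.

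Finally, identify a stack with the real number having that base-$\beta$ expansion, using for each real the expansion that does not end in repeated digits $\beta-1$. Each reading on which the machine does not stop defines an open box with endpoints in $\beta^{-\nu}\mathbb Z$. On it, a push, a pop and an overwrite are affine with slopes $1/\beta$, $\beta$ and $1$. Every orbit of $f$ encodes a run, which gives (a). A word over $\{1,\dots,\beta-2\}$ has distance at least $\beta^{-\nu-1}$ from $\beta^{-\nu}\mathbb Z$. In the infinite run, the height of a stack above its initial level is at most $l$ at step $l$ and at least $0$ at step $m$. This gives (b).
\end{IEEEproof}

\subsection{The three matrices}

Let $z=(z_0,\dots,z_6)$, and let $\mathcal K_j$ be the cone where $z_0>0$ and $(z_1,\dots,z_6)/z_0\in P_j$. For each side $(\theta,\theta')$ of $P_j$, in coordinate $i$, take the two linear forms $4\beta^{\nu+1}(\theta z_0-z_i)$ and $4\beta^{\nu+1}(z_i-\theta'z_0)$. Call these twelve forms $c_{jl}$, so that $\mathcal K_j=\{z:c_{jl}(z)<0\text{ for all }l\}$. Let $L_j$ be the linear map with $L_j(1,\omega)=(1,f_j(\omega))$, and put $\Lambda=16\beta^3$.

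Given $z$, a scalar $\ell$ and $\xi_1,\xi_2,\xi_3\ge0$, define three layers, with $0\le i\le6$:
\begin{align*}
\text{1:}\quad&a=(\ell-\xi_1)^+,&&a_i=(\ell+z_i-\xi_1)^+;\\
\text{2:}\quad&b=(a-\xi_2)^+,&&b_i=(a_i-\xi_2)^+,&&v_{jl}=(a+c_{jl}(\hat z)-\xi_2)^+;\\
\text{3:}\quad&e_j=(g_j-\xi_3)^+,&&e_{ji}=(g_j-\tilde z_i-\xi_3)^+,&&e_j'=(g_j-2\tilde z_0-\xi_3)^+.
\end{align*}
Here $\hat z_i=a_i-a$, $\tilde z_i=b_i-b$ and $g_j=4(b-\sum_lv_{jl})$. The next pair is
\begin{equation}\label{eq:next}
z'=\Lambda\sum_jL_j\big((e_j-e_{ji})_{0\le i\le6}\big),\qquad\ell'=\Lambda\sum_j(e_{j0}-e_j').
\end{equation}
Apart from the $\xi$'s, the arguments of layers 2 and 3 are linear in the preceding layer. By \eqref{eq:next}, those of the next layer 1 are linear in layer 3. These linear maps are our matrices $A_1,A_2,A_3$. Their sizes do not depend on $\nu$, which fixes $N_0$.

The scalar $\ell$ acts as a certificate. It stays positive only if the step was carried out exactly.

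\begin{lemma}\label{lem:layers}
For all $z$, $\ell$ and $\xi_1,\xi_2,\xi_3\ge0$:
\begin{enumerate}[(a)]
\item If $\ell\le0$, then layer 3 is zero.
\item If $\ell'>0$, then $z\in\mathcal K_j$ for some $j$, and $z'=\Lambda L_jz$.
\item If $z_0>0$, $c_{jl}(z)\le-2z_0$ for all $l$, and $|\ell-z_0|,\xi_1,\xi_2,\xi_3\le z_0/10$, then $z'=\Lambda L_jz$ and $\ell'=\Lambda z_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Here $a=b=0$, so $\tilde z\ge0$ and all $g_j\le0$.

(b) Some $j$ has $e_{j0}>e_j'$. Hence $\tilde z_0>0$ and $g_j>\tilde z_0+\xi_3>0$. So $b>v_{jl}\ge0$ for every $l$, which forces $a>\xi_2$ and $c_{jl}(\hat z)<0$. Thus $\hat z\in\mathcal K_j$, and its coordinates are positive. It follows that none of $a,a_i,b,b_i$ is truncated at zero, so $\tilde z=\hat z=z$. For $j'\ne j$ some $c_{j'l}(z)$ is nonnegative. Then $v_{j'l}\ge b$ and $g_{j'}\le0$, and $j'$ contributes nothing to \eqref{eq:next}. Finally $0<z_i\le z_0$ gives $e_j-e_{ji}=z_i$.

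(c) Here $\tilde z=\hat z=z\in\mathcal K_j$, all $v_{jl}$ vanish, and $g_j=4b\ge2.8z_0>2z_0+\xi_3$. So no entry of layer 3 with index $j$ is truncated. The other indices contribute nothing, as in (b).
\end{IEEEproof}

The algorithm of Theorem~\ref{thm:main} computes, in this order, the matrices, the numbers $W,r,F$, the service table, and the numbers $K,\sigma,\varepsilon$. It outputs the channel \eqref{eq:channel} and the rates at $\rho=1$.

\subsection{The first case: the machine halts}

By Lemmas~\ref{lem:map}(a) and \ref{lem:layers}(b), $\ell$ can stay positive only for a bounded number of passes through the three layers. By Lemma~\ref{lem:layers}(a), there is then a $k_0$ such that
\begin{equation}\label{eq:nil}
\text{every sequence with $y^k=(A_ky^{k-1}-\xi_k)^+$ and $\xi_k\ge0$ is zero after $k_0$ steps.}
\end{equation}

A \emph{fluid trajectory} consists of nonnegative Lipschitz functions $Q_i$, $i\in\mathcal C$, and one nondecreasing Lipschitz function for each pattern. The increments of the latter define $\av\cdot$ by linearity, and we require \eqref{eq:T1}--\eqref{eq:T3} and \eqref{eq:T4} with $\Delta=0$. Only these relations were used in Section~\ref{sec:banks}, so its conclusions hold for fluid trajectories without error terms. In this subsection, constants $C$ may depend on the whole system and on $k_0$.

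\begin{lemma}\label{lem:fluid}
Every fluid trajectory has $Q(t)=0$ for all $t\ge C\|Q(0)\|$.
\end{lemma}
\begin{IEEEproof}
By scaling, it suffices to show that $\|Q(0)\|\le1$ implies $Q(t)=0$ for $t\ge C$.

\emph{Step 1: the trajectory becomes ordered.} Apply \eqref{eq:T4} to gate $\phi-1$, and let $U$ be its function. For large $F$, on any $I=[s,t]$,
\begin{equation}\label{eq:read}
\av{R_\phi}\ge(1+r)\av{G_{\phi-1}}\ge\Big(1+\frac r2\Big)|I|-\frac{1+r}r\big(U(s)-U(t)+3\av{G_\phi}\big).
\end{equation}
A data or marker node of bank $\phi$ is also offered $F\av{G_\phi}$, which outweighs the last term when $F\ge6/r$. Each such node therefore empties by time $C$.

Now let $v$ be the initially longest queue of gate $\phi$. By \eqref{eq:order} it stays the longest. Suppose it is positive on $[0,t)$. Subtracting the equations \eqref{eq:T1} shows that each of the other two nodes has unused service at most $Q_v(0)\le1$. As $h_v\ge1/F$, we get $\av{G_\phi}\le2F$, and \eqref{eq:read} gives $t\le C$. By \eqref{eq:order}, the trajectory is ordered after a bounded time.

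\emph{Step 2: the gates bound the other queues.} When all three $\gamma_\phi$ are positive, every gate node has $h\ge2$. So after a further bounded time $\min_\phi\gamma_\phi=0$ forever. At each later time, either all $\gamma_\phi$ vanish, or $\gamma_{\phi-1}=0<\gamma_\phi$ for some $\phi$ and Lemma~\ref{lem:phase} applies from that time.

For a data or marker node $v$ of bank $\phi$, put $\Gamma=Q_v-4\gamma_\phi-52\gamma_{\phi+1}$, and consider times at which $Q_v>0$. By Lemma~\ref{lem:phase}(a) and (b), the derivative of $\Gamma$ is at most $1-2$ in a phase $\phi-1$, at most $1+24-26$ in a phase $\phi$, and at most $312-F/2$ in a phase $\phi+1$. We take $F\ge626$. At almost every time at which all gates are empty, the $\gamma_\phi$ and $U$ have derivative zero, and \eqref{eq:read} shows that the derivative of $\Gamma$ is at most $-r/2$.

Hence $\Gamma\le0$ for all these nodes after a bounded time $t_1$. From then on, $Q=0$ whenever all gates are empty, and bank $\phi$ is empty at the end of every phase $\phi+1$.

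\emph{Step 3: the phases die out.} Let $s\ge t_1$ and $Q(s)\ne0$. A phase starts at $s$, and by Lemma~\ref{lem:phase}(b) every phase is followed by another. By Step 2, \eqref{eq:rec} and \eqref{eq:len} hold from the third phase on. By \eqref{eq:nil}, after $k_0+3$ phases the outputs vanish, and each phase is at most half as long as the one before.

By Lemma~\ref{lem:phase}(e), a phase lasts at most $C$ times the value of $\|Q\|$ at its start, so it multiplies $\|Q\|$ by at most $C$. The total length of all the phases is thus at most $C\|Q(s)\|$. At the start of phase $k$, for $k$ large, only gate $k$ is nonempty, and $\gamma_k\le T_{k-1}\to0$. By continuity all gates are empty at the limit time, so $Q=0$ there.

Thus from any $s\ge t_1$ the trajectory reaches zero within time $C\|Q(s)\|$. It cannot leave zero again: letting $s$ decrease to the start of an excursion would show that the excursion has length zero.
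\end{IEEEproof}

We now use the fluid limit argument of \cite{rybko,dai}. Start the Markov chain $\Xi=(Q_1,\dots,Q_N,B)$ from a state of norm $n$. Then $t_*\le Cn$, and on $\mathcal G_n$ we have $Q_1+Q_2+B=O(\Delta)$ afterwards. Move the time origin to slot $\lceil Cn\rceil$, and divide time, queue lengths and brackets by $n$. All increments per slot are bounded. So every sequence of such paths, with $n\to\infty$ and outcomes in $\mathcal G_n$, has a subsequence that converges locally uniformly. The limit is a fluid trajectory with $\|Q(0)\|\le C$.

By Lemma~\ref{lem:fluid}, there is an integer $C'$ such that $\|\Xi^{C'n}\|=o(n)$ on $\mathcal G_n$, uniformly. Off $\mathcal G_n$ this norm is $O(n)$. Therefore
\begin{equation*}
\mathbb E\|\Xi^{C'n}\|\le n/2\qquad\text{whenever $\|\Xi^0\|=n\ge n_0$,}
\end{equation*}
for some $n_0$. By the state-dependent Foster criterion \cite{meyn}, this inequality implies that the finite set $\{\|\Xi\|<n_0\}$ is reached in mean time $O(\|\Xi^0\|)$. Since the increments are bounded, return times to this set have finite mean. The chain therefore enters a positive recurrent class almost surely, and the system is stable.

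\subsection{The second case: the machine does not halt}

Let $(\omega^m)$ be the orbit in Lemma~\ref{lem:map}(b). Compute $C_0$ such that all three layers have norm at most $C_0u$ whenever $|\ell|$ and all $|z_i|$ are at most $2u$, for any $\xi_1,\xi_2,\xi_3\ge0$. Put $C_1=8WC_0/r$. Our last requirement on $F$ is $F\ge40C_1$.

Let $n$ be large. Let $y^0$ be layer 3 for the input $z=n(1,\omega^0)$, $\ell=n$, with all $\xi$'s zero, and put $T_0=C_1n$. Consider the state in which each node $v$ of bank 1 holds $\lfloor T_0-\sum_uw_{vu}y^0_u\rfloor$ packets, and all other queues and the battery are empty. It can be reached from the empty state, because in every slot there is a positive probability of no success in $\mathcal C$, no harvest, and any prescribed set of arrivals. It therefore suffices to prove linear growth from this state on $\mathcal G_n$.

Here $t_*=16$, which is absorbed in $O(\Delta)$. The trajectory is ordered, phase 1 starts at once, and \eqref{eq:rec} and \eqref{eq:len} hold for $k=1$. Let \emph{cycle} $m\ge1$ consist of phases $3m-2$, $3m-1$ and $3m$. Let $(z^m,\ell^m)$ be obtained from $y^{3m-3}$ by \eqref{eq:next}, and write $z^m=u_m(1,\tilde\omega^m)$. Put $u_0=n$. We show by induction that
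\begin{equation}\label{eq:induct}
\frac\Lambda2\le\frac{u_m}{u_{m-1}}\le2\Lambda,\qquad|\ell^m-u_m|\le\frac{u_m}{10},\qquad\|\tilde\omega^m-\omega^m\|_\infty\le\frac{\beta^{-\nu-1}}2,
\end{equation}
and that the phases of cycle $m$ have outputs of norm at most $2C_0u_m$ and lengths between $c_1u_m$ and $C_1u_m$, for a constant $c_1>0$. For $m=1$, \eqref{eq:induct} holds by Lemma~\ref{lem:layers}(c), and $\tilde\omega^1=\omega^1$.

Assume \eqref{eq:induct} up to $m$, and the bounds for the earlier cycles. We go through the phases of cycle $m$ in order. Before a bank is flushed in phase $k$, its queues have grown for only two phases. So each holds at most $T_{k-2}+T_{k-1}+O(\Delta)\le156T_k+O(\Delta)$, and $T_k$ is much larger than $\Delta$. By Lemma~\ref{lem:phase}(a) and \eqref{eq:drain}, each ends the phase at $O(\Delta)$, with a constant that does not depend on earlier errors. Thus \eqref{eq:rec} and \eqref{eq:len} remain available, with uniform constants.

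By \eqref{eq:rec}, the outputs in cycle $m$ have norm at most $C_0u_m+O(\Delta)$. By \eqref{eq:len}, the lengths are at most $\frac34C_1u_m+O(\Delta)$. Since the $u_l$ grow geometrically and $\Delta$ is sublinear in time, the cycle ends by time $O(u_m)$, and $\Delta=O(u_m^{2/3})$. For large $n$ the two upper bounds follow, and $\xi_k\le4C_1u_m/F\le u_m/10$.

By \eqref{eq:induct}, Lemma~\ref{lem:layers}(c) applies with the index $j$ of the box containing $\omega^m$. The layers are Lipschitz, so
\begin{equation*}
z^{m+1}=\Lambda L_jz^m+O(u_m^{2/3}),\qquad\ell^{m+1}=\Lambda u_m+O(u_m^{2/3}).
\end{equation*}
This gives the first two parts of \eqref{eq:induct} for $m+1$, and $\tilde\omega^{m+1}=f_j(\tilde\omega^m)+O(u_m^{-1/3})$. Since $u_l\ge(2\beta)^{3l}n$, the bound on slopes in Lemma~\ref{lem:map}(b) yields
\begin{equation*}
\|\tilde\omega^{m+1}-\omega^{m+1}\|_\infty\le\sum_{l=1}^m\beta^{l+1}O(u_l^{-1/3})=O(n^{-1/3}),
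\end{equation*}
uniformly in $m$. This gives the third part.

The entry $e_j$ of $y^{3m}$ is at least $2u_m$, so $T_{3m}\ge u_m$ by Lemma~\ref{lem:phase}(d). Likewise $T_{3m-3}\ge u_{m-1}$. The lower bound in \eqref{eq:len} now gives $T_k\ge c_1u_m$ throughout the cycle, with $c_1=1/(400\Lambda)$. The induction is complete.

By Lemma~\ref{lem:phase}(b), $\gamma_k+12\gamma_{k+1}\ge T_{k-1}/2-O(\Delta)$ throughout phase $k$. So during cycle $m$ the backlog is at least a constant times $u_m$, while the elapsed time is $O(u_m)$. This proves Theorem~\ref{thm:main} for $c=\infty$.

\section{The Case of a Finite Battery}\label{sec:finite}

Lemma~\ref{lem:drift} holds for every $c$. The assumption $c=\infty$ was used only for \eqref{eq:silent}. We show that \eqref{eq:silent} also holds when
\begin{equation*}
c\ge c_0:=\lceil1/(\pi\sigma)\rceil.
\end{equation*}
In this section time is again counted in slots.

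Energy is lost only in slots with $B=c$ and $X_1=0$. Let $\Omega$ be the number of such slots in $[s,t)$. In each of them, with probability at least $\pi$, the primary and the partner both receive a packet. They then collide in each of the next $c$ slots, so this happens at most $(t-s)/c+1$ times. Hence $\pi\Omega\le(t-s)/c+O(\Delta)$, and $\Omega\le\sigma(t-s)+O(\Delta)$. Energy conservation now reads
\begin{equation*}
\sum(1-X_1^u)\le\sum(1-H^u)+B^t-B^s+\Omega,
\end{equation*}
and \eqref{eq:silent} follows. This completes the proof of Theorem~\ref{thm:main}.

For two pairs, the finite-battery region reported in \cite{pappas} lies inside the infinite-battery region. With more pairs, a large battery can do almost unlimited harm.

\begin{theorem}\label{thm:battery}
For every $\epsilon\in(0,1/2)$ there are a monotone channel for three pairs, positive rates $\delta,\lambda_1,\lambda_2$ and an integer $c_0$ such that, for $p=1$:
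\begin{itemize}
\item if $c=1$, the system is stable for every $\lambda_3<1-\epsilon$;
\item if $c_0\le c\le\infty$, it is unstable for every $\lambda_3>\epsilon$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $q_1=q_3=1-X_2$ and $q_2=1-X_1$. Take $\lambda_1=\sigma=\epsilon/8$, $\delta=1-\sigma$, $\lambda_2=\epsilon\sigma/4$ and $\pi=\lambda_1\lambda_2$. Source 3 affects nobody, and Lemma~\ref{lem:drift} applies with $\kappa=1$.

Let $c\ge c_0=\lceil1/(\pi\sigma)\rceil$. In a slot with $X_2=0$, the primary either succeeds or is silent. By \eqref{eq:silent}, the upper density of such slots is almost surely at most $\lambda_1+2\sigma<\epsilon$. So $Q_3$ grows linearly if $\lambda_3>\epsilon$.

Let $c=1$. The chain $(Q_1,Q_2,B)$ can reach $(0,0,1)$ from every state and can stay there. By Lemma~\ref{lem:drift} it couples with a stationary ergodic version. After the transmissions of any slot, the primary has no packet or no energy. It is therefore silent in the next slot with conditional probability at least $\min(1-\lambda_1,\sigma)=\sigma$, whatever the partner's state. In the steady state,
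\begin{equation*}
\lambda_2=\Pr[X_2=1,X_1=0]\ge\sigma\Pr[X_2=1].
\end{equation*}
So source 3 has mean service rate at least $1-\epsilon/4$. By Loynes' theorem \cite{loynes}, a queue with jointly stationary ergodic arrivals and service is stable when its arrival rate is below its mean service rate.
\end{IEEEproof}

Adding the secondary of rate one from the proof of Corollary~\ref{cor:main}(c) gives the same conclusion, with four pairs, for the region $\mathcal R$ optimized over $p$.

\section{Fading Channel with On--Off Gains}\label{sec:fading}

In \cite{pappas}, success means that the SINR exceeds a threshold. The channels \eqref{eq:channel} can be realized in this way, with fading that is independent across slots and destinations but may be correlated among the links into one destination. Take unit transmit and noise powers, threshold $3/4$, and gains in $\{0,1\}$. A packet is then received exactly when its direct gain is on and no source whose cross gain is on transmits.

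At destination 2, only the direct gain and the gain from the primary are on. At destination 1, the direct gain and the gain from the partner are on, and the gain from each node of $\mathcal C$ is on independently with probability $1-1/K$.

For $i\in\mathcal C$ and $S\subseteq\mathcal C\setminus\{i\}$, let $q(S)$ be the value of $q_i$ when the partner is silent and $S$ is the set of silent nodes. Put
\begin{equation*}
m(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}q(S').
\end{equation*}
If $q(S)=0$, all terms vanish by \eqref{eq:admissible}. Otherwise the choice of $K$ gives $q(S')\le2^{-|\mathcal C|}q(S)$ for every proper subset $S'$. So $m\ge0$, and M\"obius inversion gives $\sum_{S'\subseteq S}m(S')=q(S)\le1$. With probability $m(S)$, turn on exactly the direct gain and the gains from $S$ and from the partner. With the remaining probability, turn the direct gain off. The resulting success probability is $q_i$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold within this class of fading channels.

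\section{Conclusion}\label{sec:conclusion}

The explicit description of the two-pair stability region has no counterpart for many pairs on general monotone reception channels. With one rechargeable primary, a fixed number of plugged secondaries and $p=1$, stability is undecidable and the largest stable load cannot be approximated. The battery turns a good channel for the primary into long collisions. This removes the monotonicity on which the analysis of plugged networks rests, and it can also make a larger battery harmful.

Our proof needs many pairs, a specially chosen channel, and a battery that is large in terms of that channel. It leaves open the smallest number of pairs for which undecidability occurs, the collision channel, batteries of a fixed small capacity, and fixed access probabilities $p<1$.

\end{document}
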